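\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\sc Minimax Rates for Direct, Indirect, Total, and Overall Effects at All Saturation Levels under Polynomially Decaying Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a region of volume $V$ and dimension $d$ with roughly uniform density, \citet{L25} estimates direct, indirect, total, and overall effects at the common rate $V^{-\gamma/(2\gamma+d)}$. His outcomes are bounded, and interference from beyond distance $r$ is at most of order $r^{-\gamma}$ with $\gamma>d$. This paper determines the smallest worst-case mean absolute error for each of the four effects, over all designs and all estimators. We retain bounded outcomes and polynomial decay, with distances and $\gamma>0$ known. We allow any finite metric space and any two saturation levels in $[0,1]$. Our upper and lower bounds agree up to a factor that depends only on $\gamma$, and an explicit design tailored to the effect attains the upper bound. In Leung's setting, the optimal rate for the indirect and overall effects is faster than his exactly when the two saturations become indistinguishable within one optimally sized cluster. For the direct effect it is faster exactly when the expected numbers of treated and untreated units in such a cluster both diverge. The total effect requires both conditions.
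\end{abstract}

\section{Introduction}

The causal effects studied in randomized-saturation trials compare two policies, each of which treats units independently with some probability, called its saturation level \citep{HH08}. \citet{L25} shows how to estimate these effects when interference crosses cluster boundaries and fades with distance. His main theorem gives a single rate for the direct, indirect, total, and overall effects, with the saturation levels held fixed. That rate does not describe how precision depends on which effect is targeted or on which policies are compared.

\begin{example}[Incremental expansion]
An agency considers raising a program's coverage from 50 to 52 percent. The effect of so small a change may lie well below an error bound that does not shrink with the change. One would like to know whether the effect per additional point of coverage can still be learned.
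\end{example}

\begin{example}[Scarce treatments]
A subsidy will reach one household in a thousand. A trial at that saturation has few treated units, while a trial at a higher saturation distorts their surroundings. Estimating the direct effect requires a compromise between the two.
\end{example}

This paper finds the minimax error of all four effects, uniformly over the saturation levels. We assume bounded outcomes and a known polynomial bound on the decay of interference, and we place no restriction on the locations of the units. The answer involves three quantities that can be computed before the trial. The first measures the difficulty of learning about a shift in saturation. The second reflects the scarcity of treated or untreated units. The third reflects the fact that a trial realizes only one assignment. Up to constants, the minimax error is the first quantity for the indirect and overall effects, the sum of the other two for the direct effect, and the sum of all three for the total effect.

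The formulas are simple under Leung's assumptions. Suppose $n$ units are spread evenly over a $d$-dimensional region of volume $V$, and the decay exponent is $\gamma>d$. His optimal design has $k_*=V^{2\gamma/(2\gamma+d)}$ clusters of size $m_*=n/k_*$, and his rate is $k_*^{-1/2}$. Let $h$ be the gap between the saturation levels, $p$ their midpoint, and $v=p(1-p)$. The three quantities then have orders
\[
k_*^{-1/2}\min\Big\{1,\frac{m_*h}{\sqrt{1+m_*v}}\Big\},\qquad
\frac{k_*^{-1/2}}{\sqrt{1+m_*v}},\qquad V^{-1/2}.
\]
None exceeds $k_*^{-1/2}$, and each can be smaller by a power of $n$. At fixed, distinct saturations the first has order $k_*^{-1/2}$. In that case no design or estimator improves on Leung's rate for the indirect, total, or overall effect.

The closest earlier results are those of \citet{L22b,L25} and \citet{FN26}. The last paper studies the global effect, which compares saturations one and zero, in Euclidean space. It shows for every $\gamma>0$ that $n^{-\gamma/(2\gamma+d)}$ is the best rate among linear estimators. \citet{FL26} obtain the corresponding result for an isolated place-based intervention, which resembles a direct effect at saturation zero. Root-$n$ rates for direct effects under Bernoulli designs with a fixed interior probability and limited interference are known from \citet{SAH21} and \citet{L22a}. These results concern particular points in the range of saturation levels. We determine the rates over the entire range, and our lower bounds apply to nonlinear estimators as well.

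Another literature assumes that interference is confined to known neighborhoods. In that model, \citet{HT26} study likelihood-ratio weights for two-stage trials. \citet{KHS26} bound the minimax risk over all designs and estimators for contrasts of fixed exposures, with bounds that need not match. See also \citet{KA26}.

Several of our tools have precedents. Selecting units whose neighborhoods do not collide underlies the designs of \citet{KPDH24} and \citet{FL26}. Sampling in proportion to the absolute difference of two distributions is a classical device in importance sampling, which \citet{CEU22} apply to experiments. Our unit-specific radii resemble those of \citet{MP03} for facility location. Two of our lower bounds use Le Cam's method, and one of them adapts the idea in \citet{FN26} of letting a whole cell respond to a common signal.

Section \ref{ssetup} sets out the model, and Section \ref{sest} describes the design and estimator. Section \ref{stheory} states the matching bounds, which Section \ref{sopt} evaluates for spatial regions and networks. All proofs are in the appendix.

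We write $a\precsim b$ if $a\le Cb$ for a constant $C$ that depends only on $\gamma$, unless other dependence is stated. We write $a\sim b$ if $a\precsim b\precsim a$. These are finite-sample inequalities.

\section{Setup}\label{ssetup}

The population is a metric space $(\N,\rho)$ with $n\ge2$ units. Unit $i$ has a nonrandom potential outcome $Y_i(z)$ for each assignment $z\in\{0,1\}^{\N}$.

\begin{assump}[Bounded Outcomes]\label{abound}
$|Y_i(z)|\le1$ for all $i$ and $z$.
\end{assump}

\subsection{Spatial Interference}

Let $\N(i,r)=\{j:\rho(i,j)\le r\}$ and $n_i(r)=|\N(i,r)|$. Let $n_i(r-)$ count the units with $\rho(i,j)<r$. Fix $\gamma>0$ and put $\psi(r)=\min\{1,r^{-\gamma}\}$.

\begin{assump}[Interference]\label{aint}
For all $i$ and $r\ge0$, if $z$ and $z'$ agree on $\N(i,r)$, then $|Y_i(z)-Y_i(z')|\le\psi(r)$.
\end{assump}

Let $\Y$ be the class of potential outcomes satisfying both assumptions. These are Assumptions 1 and 3 of \citet{L25}, with the constants normalized to one and without the requirement $\gamma>d$. Other constants give a class lying between two multiples of $\Y$, so they only change the constants in our results. We do not impose his density and boundary conditions.

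\subsection{Design}

A \emph{design} is any joint distribution of an assignment $D$ and auxiliary random variables, chosen without knowledge of the potential outcomes. An \emph{estimator} is any measurable function of these variables and the observed outcomes $(Y_i(D))_{i\in\N}$. Both may depend on $\rho$, on $\gamma$, and on the estimand $\theta$. The minimax error is
\[
\M=\inf_{\text{design},\ \hat\theta}\ \sup_{Y\in\Y}\ \E|\hat\theta-\theta|.
\]

\subsection{Causal Estimands}

Fix saturation levels $p_1,p_0\in[0,1]$ and own treatments $o_1,o_0\in\{\varnothing,0,1\}$. For $a\in\{0,1\}$, let $Q_{ai}$ be the law of an assignment with independent Bernoulli$(p_a)$ coordinates, except that coordinate $i$ is set to $o_a$ when $o_a\ne\varnothing$. With $\nu_i=Q_{1i}-Q_{0i}$, the estimand is
\[
\theta=\theta(Y)=\frac1n\sum_i\nu_iY_i,\qquad\text{where}\quad \nu_iY_i=\sum_z\nu_i(z)Y_i(z).
\]
We study four cases.
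\begin{itemize}
\item The \emph{overall effect} has $(o_1,o_0)=(\varnothing,\varnothing)$.
\item The \emph{indirect effect} has $(o_1,o_0)=(0,0)$.
\item The \emph{total effect} has $(o_1,o_0)=(1,0)$.
\item The \emph{direct effect} is the total effect with $p_1=p_0$.
\end{itemize}
Their minimax errors are denoted $\M_O,\M_I,\M_T,\M_D$. Throughout,
\[
h=|p_1-p_0|,\qquad p=(p_1+p_0)/2,\qquad v=p(1-p),
\]
and $1/v=\infty$ when $v=0$. Note that $h\le2\min\{p,1-p\}\le4v$. The indirect and overall effects vanish when $h=0$, so for these two we assume $h>0$.

For a signed measure $\nu$, we write $\nu^B$ for its marginal on the coordinates in $B$ and $\|\nu\|$ for the sum of its absolute masses.

\section{Estimators}\label{sest}

\subsection{Existing Approaches}

\citet{L25} randomizes $k$ clusters between the two saturation levels and compares units whose nearby clusters all belong to one arm. His Theorem 2 bounds the order of the error by $(k/V)^{\gamma/d}+k^{-1/2}$, which is at best of order $k_*^{-1/2}$.

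Three features of this procedure leave room for improvement. Its weights do not shrink as the two policies approach each other. It uses each cluster for only one arm, even if the realized treatments are about equally likely under both policies. Finally, it assigns treatment at the saturation levels of the estimand, although a scarce treatment may be worth oversampling.

\subsection{Our Approach}\label{sours}

\paragraph{Radii.} Let $\tau(m)$ be the total variation distance between $m$ independent Bernoulli$(p_1)$ draws and $m$ independent Bernoulli$(p_0)$ draws. By Lemma \ref{ltv},
\[
\tau(m)\sim\varphi(m),\qquad\text{where}\quad\varphi(x)=\min\Big\{1,\frac{xh}{\sqrt{1+xv}}\Big\}.
\]
Set $\kappa(m)=\tau(m)$ for the overall effect and $\kappa(m)=\tau(m-1)$ for the other effects. Let $R\ge1$ be a random radius with $\Prob(R>y)=\psi(y)$. It serves only to abbreviate integrals, and $\E_R$ averages over it alone. For $r>0$ define
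\[
K_i(r)=\E_R\,\kappa(n_i(rR)),\qquad
b_i(r)=r^{-\gamma}K_i(r)=\int_r^\infty\kappa(n_i(y))\,\gamma y^{-\gamma-1}dy .
\]
The function $K_i$ is nondecreasing and at most one, and $b_i$ is nonincreasing. Up to a constant, $b_i(r)$ bounds the bias from ignoring the shift in saturation beyond distance $r$ of unit $i$.

For a target error $\epsilon>0$, let
\begin{align*}
t_i(\epsilon)&=\min\{r>0: r^\gamma K_i(r)\,n_i(r)\ge n\epsilon\},\\
s_i(\epsilon)&=\min\{r>0: r^\gamma\min\{n_i(r),1/v\}\ge n\epsilon\}.
\end{align*}
Define $\epsilon_1$ and $\epsilon_2$ as the unique positive solutions (Lemma \ref{lradii}) of
\begin{equation}\label{efix}
\epsilon_1=\frac1n\sum_ib_i(t_i(\epsilon_1)),\qquad
\epsilon_2=\frac1n\sum_is_i(\epsilon_2)^{-\gamma}.
\end{equation}
When $h=0$ we have $b_i\equiv0$, and we put $\epsilon_1=0$ and $t_i\equiv\infty$.

For the indirect and overall effects, take $\epsilon=\epsilon_1$ and $s_i=\infty$. For the direct and total effects, take $\epsilon=\max\{\epsilon_1,\epsilon_2\}$ and $s_i=s_i(\epsilon)$. In both cases let $t_i=t_i(\epsilon)$, $r_i=\min\{s_i,t_i\}$, and
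\[
G_i=\N(i,r_i/6),\qquad A_i=\{j:G_j\cap G_i\ne\varnothing\},\qquad
\Lambda_i=\{j:A_j\cap A_i\ne\varnothing\}.
\]
We call $G_i$ the \emph{zone} of unit $i$.

\paragraph{Assignment.} Some units are \emph{probes}, meaning that the design may set the treatments in their zones separately. For the indirect and overall effects, every unit is a probe. For the direct and total effects, $i$ is a probe if it is
\[
\text{\emph{scarce}: } n_i(s_i-)\le1/v,\qquad\text{or}\qquad
\text{\emph{separated}: }(|G_i|-1)h^2>v.
\]
The remaining units form the \emph{background} set $\mathcal B$. Put $\alpha_i=1/(2|\Lambda_i|)$ for probes and $\alpha_i=0$ for $i\in\mathcal B$. Draw the following independently.
\begin{enumerate}
\item An assignment $X$ from the law $P$ with i.i.d.\ Bernoulli$(p)$ coordinates.
\item For each unit, a selection indicator $S_i\sim\text{Bernoulli}(\alpha_i)$.
\item For each probe, a pattern $Z^i\in\{0,1\}^{G_i}$ from the law $|\nu_i^{G_i}|/\|\nu_i^{G_i}\|$. If $\nu_i^{G_i}=0$, take $Z^i=0$.
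\end{enumerate}
Whenever $S_i=1$ and no other member of $A_i$ is selected, set $D_{G_i}=Z^i$. These zones are disjoint. Set $D=X$ everywhere else.

Step 3 is easy to carry out. For the direct and total effects, choose $a$ by a fair coin and sample from $Q_{ai}^{G_i}$. For the other two effects, the probability of an admissible pattern depends only on how many units it treats. One can therefore draw that number and then choose the units uniformly.

\paragraph{Estimator.} Let $J_i=\prod_{j\in A_i\setminus\{i\}}(1-S_j)/(1-\alpha_j)$. For $i\in\mathcal B$ write $Z^i=X_{G_i}$. Define
\[
(H_i,w_i)=
\begin{cases}
\big(J_iS_i/\alpha_i,\ \ \|\nu_i^{G_i}\|\sgn\nu_i^{G_i}(Z^i)\big)&\text{if $i$ is a probe},\\[3pt]
\big(J_i,\ \ \nu_i^{G_i}(Z^i)/P^{G_i}(Z^i)\big)&\text{if }i\in\mathcal B.
\end{cases}
\]
Then $\E H_i=1$, $H_i$ is independent of $Z^i$, and $D_{G_i}=Z^i$ whenever $H_i\ne0$. Our estimator is
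\begin{equation}\label{eest}
\hat\theta=\frac1n\sum_iH_iw_iY_i(D).
\end{equation}

\section{Minimax Theory}\label{stheory}

The third quantity depends only on the locations and on $\gamma$:
\[
\epsilon_3=\max_\mu\ \frac1n\sum_i\E_R\sqrt{\mu(\N(i,R))},
\]
where $\mu$ ranges over probability distributions on $\N$. This is a concave maximization problem. The design does not require its solution.

\begin{theorem}[Our Estimator]\label{tup}
Consider any finite metric space, any $\gamma>0$, and any $p_1,p_0\in[0,1]$. Under Assumptions \ref{abound} and \ref{aint}, the design of Section \ref{sours} and the estimator \eqref{eest} satisfy
\[
\E|\hat\theta-\theta|\precsim
\begin{cases}
\epsilon_1&\text{for the indirect and overall effects},\\
\epsilon_2+\epsilon_3&\text{for the direct effect},\\
\epsilon_1+\epsilon_2+\epsilon_3&\text{for the total effect}.
\end{cases}
\]
\end{theorem}

The constant does not depend on the saturation levels, and no overlap condition is needed. The levels may therefore approach each other, or approach zero or one, at any speed as $n$ grows.

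\begin{theorem}[Optimality]\label{tlow}
Consider any finite metric space, any $\gamma>0$, and any $p_1,p_0\in[0,1]$. Over the class $\Y$, each of the four effects has $\M\succsim\epsilon_1$. The direct and total effects also have $\M\succsim\epsilon_2+\epsilon_3$. Consequently,
\[
\M_I\sim\epsilon_1,\qquad \M_O\sim\epsilon_1,\qquad
\M_D\sim\epsilon_2+\epsilon_3,\qquad \M_T\sim\epsilon_1+\epsilon_2+\epsilon_3,
\]
where $\epsilon_1$ is computed with the function $\kappa$ of the effect in question.
\end{theorem}

Each term comes from a different obstacle. For $\epsilon_1$, nearby units respond to a common statistic of the surrounding treatments, and a common baseline conceals the response. For $\epsilon_2$, treatment works only where it is not crowded, so treating more units cannot reveal more. For $\epsilon_3$, outcomes depend on latent variables of which any one assignment reveals at most half.

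\section{Optimal Design}\label{sopt}

\subsection{Spatial Regions}

The density condition in Assumption 2(a) of \citet{L25} is
\begin{equation}\label{ereg}
\min\{C_0^{-1}\xi r^d,n\}\le n_i(r)\le\max\{C_0\xi r^d,1\}\qquad\text{for all $i$ and $r>0$},
\end{equation}
where $\xi\ge1$ is the density. Let $V=n/\xi$, $k_*=V^{2\gamma/(2\gamma+d)}$, and $m_*=n/k_*$.

\begin{theorem}[Spatial Rates]\label{treg}
Suppose \eqref{ereg} holds and $V$ exceeds a constant determined by $(C_0,d,\gamma)$. With constants depending only on these three parameters,
\[
\epsilon_1\sim k_*^{-1/2}\,\E_R\,\varphi(\min\{m_*R^d,n\}),\qquad
\epsilon_2\sim(k_*+nv)^{-1/2},
\]
\[
\epsilon_3\sim
\begin{cases}V^{-1/2}&\gamma>d/2,\\ V^{-1/2}\log V&\gamma=d/2,\\ V^{-\gamma/d}&\gamma<d/2.\end{cases}
\]
In particular, if $\gamma>d$, then uniformly over $p_1,p_0\in[0,1]$,
\begin{align*}
\M_I\sim\M_O&\sim k_*^{-1/2}\varphi(m_*),\\
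\M_D&\sim(k_*+nv)^{-1/2}+V^{-1/2},\\
\M_T&\sim k_*^{-1/2}\varphi(m_*)+(k_*+nv)^{-1/2}+V^{-1/2}.
\end{align*}
\end{theorem}

Let $\gamma>d$ and $V\to\infty$. The minimax error of the indirect and overall effects is $o(k_*^{-1/2})$ if and only if $\varphi(m_*)\to0$. For the direct effect the condition is $m_*v\to\infty$. For the total effect, the two conditions together are necessary and sufficient.

The table illustrates the case $d=2$, $\gamma=3$, $\xi=1$, in which $k_*^{-1/2}=n^{-3/8}$.
\begin{center}
\begin{tabular}{llc}
\hline
Effects&Saturation levels&Minimax error\\
\hline
Indirect, total, overall&fixed $p_1\ne p_0$&$n^{-3/8}$\\
Indirect, total, overall&$p_1=1/2+n^{-1/4}$, $p_0=1/2$&$n^{-1/2}$\\
Indirect, overall&$p_1=n^{-1/2}$, $p_0=0$&$n^{-5/8}$\\
Direct&$p\le n^{-1/4}$&$n^{-3/8}$\\
Direct&$p=n^{-1/8}$&$n^{-7/16}$\\
Direct&fixed $p\in(0,1)$&$n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

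Theorem \ref{treg} also answers the question in Example 1. If $\gamma>d$ and $v$ is bounded away from zero, the overall effect per unit of saturation has minimax error
\[
\M_O/h\sim k_*^{-1/2}\min\{1/h,\sqrt{m_*}\}.
\]
This tends to zero uniformly in $h$ if and only if $m_*/k_*\to0$. That condition always holds at bounded density, but it fails when the density grows quickly enough.

\subsection{Networks}

The direct effect is not easier than the others in every geometry.

\begin{theorem}[Network Rates]\label{tnet}
Let $\rho$ be the path distance on a connected graph with degrees at most $C_0$ and diameter at most $C_0\log n$, where $C_0\ge2$. With constants depending only on $(C_0,\gamma)$,
\[
\M_I\sim\M_O\sim\varphi(n)(\log n)^{-\gamma},\qquad \M_D\sim\M_T\sim(\log n)^{-\gamma}.
\]
\end{theorem}

\section{Conclusion}

Under bounded outcomes and polynomially decaying interference, $\epsilon_1$, $\epsilon_2$, and $\epsilon_3$ determine the best attainable precision for the four standard effects, at any saturation levels and on any finite metric space. They identify when the rate of \citet{L25} can be improved and by how much.

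Our results concern orders of magnitude, and we have not optimized the constants. The design requires $\gamma$ and is tailored to one effect, whereas Leung's design serves all four at once. We do not provide a central limit theorem or a variance estimator, and we do not treat contrasts that fix the own treatment in only one of the two arms.

\newpage
\part*{Supplementary Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{SA.\arabic{section}}

\section{Auxiliary Lemmas}

Let $Y_i^r(z)$ be the value of $Y_i$ after the coordinates of $z$ outside $\N(i,r)$ are set to zero. By Assumption \ref{aint}, both $|Y_i-Y_i^r|$ and $|Y_i^{2r}-Y_i^r|$ are at most $\psi(r)$. Since $\Prob(2^\ell\le R<2^{\ell+1})=(1-2^{-\gamma})2^{-\ell\gamma}$, every nondecreasing $f\ge0$ satisfies
\begin{equation}\label{edyad}
\sum_{\ell\ge0}2^{-\ell\gamma}f(2^\ell)\precsim\E_Rf(R).
\end{equation}
We also use two standard facts about the squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$. It is subadditive over products, and its square root bounds the total variation distance.

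The first lemma is classical. We include a proof because uniformity in $p_1,p_0$ matters here.

\begin{lemma}[Total Variation]\label{ltv}
The function $\tau$ is nondecreasing and subadditive, and $\tau(m)\sim\varphi(m)$ with absolute constants. The total variation distance between $m$ Bernoulli$(p_a)$ draws and $m$ Bernoulli$(p)$ draws is at most $\tau(m)$.
\end{lemma}

In the next two lemmas, statements about $t_i$ and $\epsilon_1$ presuppose $h>0$.

\begin{lemma}[Radii]\label{lradii}
Each equation in \eqref{efix} has a unique positive solution. For any $\epsilon>0$, the radii $t_i=t_i(\epsilon)$ and $s_i=s_i(\epsilon)$ have the following properties.
\begin{itemize}
\item[(a)] $K_j(r)\le K_i(r+\rho(i,j))$, $|t_i-t_j|\le\rho(i,j)$, and $|s_i-s_j|\le\rho(i,j)$.
\item[(b)] We have
\begin{gather*}
K_i(t_i)n_i(t_i-)\le n\epsilon t_i^{-\gamma}\le K_i(t_i)n_i(t_i),\\
\min\{n_i(s_i-),1/v\}\le n\epsilon s_i^{-\gamma}\le\min\{n_i(s_i),1/v\}.
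\end{gather*}
\item[(c)] For any $r>0$, $\epsilon_1$ lies between the smallest and largest of the $n+1$ numbers $n^{-1}\sum_jb_j(r)$ and $r^\gamma K_i(r)n_i(r)/n$, $i\in\N$. The same holds for $\epsilon_2$ with the numbers $r^{-\gamma}$ and $r^\gamma\min\{n_i(r),1/v\}/n$.
\end{itemize}
\end{lemma}

\begin{lemma}[Cells]\label{lcells}
Let $(y_i)$ be either $(t_i(\epsilon_1))$ or $(s_i(\epsilon_2))$. There is a partition of $\N$ into cells $C$, with numbers $\lambda_C\ge1$, such that
\[
\lambda_C/2\le y_i<\lambda_C\ \text{ for }i\in C,\qquad
\operatorname{diam}(C)\le4\lambda_C,\qquad\sum_C\lambda_C^{-2\gamma}\precsim1.
\]
\end{lemma}

\begin{lemma}[Testing]\label{ltest}
Partition $\N$ into groups, and let $g=(g_i)$ satisfy Assumption \ref{aint}. Suppose that $g_i$ is the same function $g_{(\ell)}$ for all $i$ in group $\ell$, and that $\sum_\ell g_{(\ell)}(z)^2\le1/(4\pi^2)$ for every $z$. Then $\M\ge|\theta(g)|/4$.
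\end{lemma}

\begin{lemma}[Background Variance]\label{lback}
Let $v>0$, let $X$ have law $P$, and put $u_i=(X_i-p)/v$. For $Y\in\Y$ and $I\subseteq\N$,
\[
\operatorname{Var}\Big(\sum_{i\in I}u_iY_i(X)\Big)\precsim n^2\epsilon_3^2+|I|/v .
\]
\end{lemma}

\section{Proofs}

\subsection{Theorem \ref{tup}}

\subsubsection{Preliminary Bounds}

By Lemma \ref{lradii}(a), $|r_i-r_j|\le\rho(i,j)$. If $j\in A_i$, then $\rho(i,j)\le(r_i+r_j)/6$, so $\rho(i,j)\le2r_i/5$ and $r_j\le7r_i/5$. Applying this twice gives
\[
G_i\subseteq A_i\subseteq\Lambda_i\subseteq\N(i,24r_i/25).
\]
If $j\in A_i$, then $A_i\subseteq\Lambda_j$. Hence $\sum_{j\in A_i}\alpha_j\le1/2$ and $J_i\le2$.

Put $\beta_i=b_i(t_i)+s_i^{-\gamma}$. Then $b_i(r_i)\le\beta_i$. The radii are nondecreasing in $\epsilon$, so \eqref{efix} gives
\begin{equation}\label{ebeta}
\sum_i\beta_i\le2n\epsilon .
\end{equation}
Since $|\Lambda_i|\le n_i(t_i-)$ and $\kappa(|\Lambda_i|)\le K_i(t_i)$, Lemma \ref{lradii}(b) yields
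\begin{equation}\label{ekey}
\kappa(|\Lambda_i|)^2|\Lambda_i|\le n\epsilon\beta_i\ \text{ for all }i,\qquad
1/v\le n\epsilon\beta_i\ \text{ for }i\in\mathcal B .
\end{equation}
The first inequality is trivial if $h=0$. The second uses the fact that background units are not scarce.

For the direct and total effects, we claim that
\begin{equation}\label{eprobe}
r_i^{-\gamma}\precsim\beta_i\quad\text{and}\quad|\Lambda_i|\precsim n\epsilon\beta_i\qquad\text{for every probe }i.
\end{equation}
Suppose $i$ is separated, and let $m=|G_i|-1$. Then $mh^2>v$ and $mh>v/h\ge1/4$, so Lemma \ref{ltv} gives $\kappa(|G_i|)\succsim1$. The claim follows from $b_i(r_i)\le\beta_i$ and \eqref{ekey}.

Suppose instead that $i$ is scarce. For $r<s_i$ we have $r^\gamma K_i(r)n_i(r)\le r^\gamma\min\{n_i(r),1/v\}<n\epsilon$. Thus $t_i\ge s_i$ and $r_i=s_i$. Moreover $|\Lambda_i|\le n_i(s_i-)\le n\epsilon s_i^{-\gamma}$, which proves the claim.

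\subsubsection{Decomposition}

Let $u_i=(X_i-p)/v$ for $i\in\mathcal B$ and $u_i=0$ for probes. For $i\in\mathcal B$ we have $\E|u_i|=2$ and $\E u_i^2=1/v$. Let $u_iP$ be the signed measure with density $u_i$ relative to $P$. Set
\[
\tilde w_i=w_i-u_i,\qquad\tilde\nu_i=\nu_i-u_iP,\qquad Y_i^\circ=Y_i^{r_i/6},\qquad
T_i=H_i\tilde w_iY_i^\circ(Z^i).
\]
By construction, $\E T_i=\tilde\nu_iY_i^\circ$ and $\E[H_i|\tilde w_i|]=\|\tilde\nu_i^{G_i}\|$. Therefore $n(\hat\theta-\theta)=E_1+\dots+E_5$, where
\begin{align*}
E_1&=\sum_i\big\{H_i\tilde w_i(Y_i(D)-Y_i^\circ(Z^i))-\tilde\nu_i(Y_i-Y_i^\circ)\big\},\\
E_2&=\sum_{i\in\mathcal B}J_iu_i(Y_i(D)-Y_i(X)),\\
E_3&=\sum_i(T_i-\E T_i),\\
E_4&=\sum_{i\in\mathcal B}(J_i-1)u_iY_i(X),\\
E_5&=\sum_{i\in\mathcal B}\big\{u_iY_i(X)-\E[u_iY_i(X)]\big\}.
\end{align*}
For the indirect and overall effects, $\mathcal B$ is empty, so only $E_1$ and $E_3$ appear.

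\subsubsection{Bias}

\textbf{The term $E_1$.} Write $Y_i-Y_i^\circ$ as a telescoping sum over the radii $2^\ell r_i/6$. The expected absolute value of the $i$th summand of $E_1$ is then at most
\begin{equation}\label{etrunc}
2\sum_{\ell\ge0}(2^\ell r_i/6)^{-\gamma}\,\big\|\tilde\nu_i^{\N(i,2^\ell r_i)}\big\| .
\end{equation}
Let $B$ contain $i$. For the indirect and overall effects, $\|\tilde\nu_i^B\|=2\kappa(|B|)$. For $i\in\mathcal B$, the measure $u_iP$ is obtained from $\nu_i$ by replacing both saturation levels with $p$, so Lemma \ref{ltv} gives $\|\tilde\nu_i^B\|\le4\kappa(|B|)$. In these cases \eqref{edyad} shows that \eqref{etrunc} is $\precsim b_i(r_i)\le\beta_i$.

For the remaining units, $\|\tilde\nu_i^B\|\le2$, so \eqref{etrunc} is $\precsim r_i^{-\gamma}\precsim\beta_i$ by \eqref{eprobe}. Hence $\E|E_1|\precsim n\epsilon$ by \eqref{ebeta}.

\medskip\noindent
\textbf{The term $E_2$.} Let $i\in\mathcal B$, and suppose $J_i\ne0$ and $D\ne X$. Let $y$ be the distance from $i$ to a nearest unit at which $D$ and $X$ differ. Then $y>r_i/6$, and $|Y_i(D)-Y_i(X)|\le y^{-\gamma}$ by continuity of $\psi$.

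That nearest unit lies in the zone of some probe $j$. Thus $\rho(i,j)\le y+r_j/6$ and $r_j\le r_i+\rho(i,j)\le7y+r_j/6$. It follows that
\[
r_j\le9y,\qquad\rho(i,j)\le3y,\qquad G_j\subseteq\N(i,6y).
\]
If $j$ is separated, then $\kappa(n_i(6y))\succsim1$, so $\beta_i\ge b_i(r_i)\ge b_i(6y)\succsim y^{-\gamma}$. If $j$ is scarce, then $s_j=r_j$, so $s_i\le s_j+\rho(i,j)\le12y$, and again $\beta_i\succsim y^{-\gamma}$. Since $\E[J_i|u_i|]=2$, we obtain $\E|E_2|\precsim n\epsilon$.

\subsubsection{Variance}

\textbf{The term $E_3$.} The relation $j\in\Lambda_i$ is symmetric, and $T_i$ and $T_j$ are independent when it fails. We bound the sums over probes and over background units separately.

For a probe, let $c_i=\|\nu_i^{G_i}\|$, so that $|T_i|\le2c_iS_i/\alpha_i$. Then $\E T_i^2\le8c_i^2|\Lambda_i|$, and distinct probes have $|\operatorname{Cov}(T_i,T_j)|\le8c_ic_j\le4(c_i^2+c_j^2)$. The sum over probes therefore has variance $\precsim\sum_{i\notin\mathcal B}c_i^2|\Lambda_i|$. Each term is $\precsim n\epsilon\beta_i$. This follows from \eqref{ekey} for the indirect and overall effects and from \eqref{eprobe} for the other two.

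For $i\in\mathcal B$, let $q_i=(|G_i|-1)h^2/v\le1$ and
\[
L_{ai}=\prod_{j\in G_i\setminus\{i\}}\Big(1+\frac{(p_a-p)(X_j-p)}{v}\Big),\qquad
\Delta_i=|L_{1i}-1|+|L_{0i}-1|.
\]
On the event $X_i=a$ we have $w_i=u_iL_{ai}$, so $|T_i|\le2|u_i|\Delta_i$. Also,
\[
\E(L_{ai}-1)^2=\big(1+h^2/(4v)\big)^{|G_i|-1}-1\le q_i.
\]
Because $\Delta_i$ does not involve $X_i$, this gives $\E T_i^2\precsim1/v$ and $\E|T_i|\precsim\sqrt{q_i}$.

Each factor of $L_{ai}$ differs from one by at most $\min\{1,h/v\}$. Separating out the factor indexed by $j\ne i$, if there is one, gives
\[
\E[\Delta_i^2\mid X_i,X_j]\precsim q_{ij},\qquad\text{where}\quad q_{ij}=q_i+(h/v)^2\,\ind\{j\in G_i\}.
\]
For distinct $i,j\in\mathcal B$, the product $|u_iu_j|$ is the reciprocal of the probability of the realized pair $(X_i,X_j)$. Hence
\[
\E|T_iT_j|\le4\sum_{a,a'}\E[\Delta_i\Delta_j\mid X_i=a,X_j=a']\precsim q_{ij}+q_{ji}.
\]
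Since $\sum_{j\in\Lambda_i\setminus\{i\}}q_{ij}\le|\Lambda_i|q_i+q_i/v$, the sum over $\mathcal B$ has variance $\precsim\sum_{i\in\mathcal B}(1/v+|\Lambda_i|q_i)$.

If $|\Lambda_i|-1<1/v$, then $|\Lambda_i|q_i\le2/v$. Otherwise Lemma \ref{ltv} gives
\[
\kappa(|\Lambda_i|)^2\succsim\min\{1,(|\Lambda_i|-1)h^2/v\}\ge q_i.
\]
In both cases $1/v+|\Lambda_i|q_i\precsim n\epsilon\beta_i$ by \eqref{ekey}. With \eqref{ebeta}, we conclude that $\E E_3^2\precsim n^2\epsilon^2$.

\medskip\noindent
\textbf{The term $E_4$.} The variables $J_i$ are independent of $X$. For $i,l\in\mathcal B$,
\[
0\le\operatorname{Cov}(J_i,J_l)=\prod_{j\in A_i\cap A_l}(1-\alpha_j)^{-1}-1\le2\sum_{j\in A_i\cap A_l}\alpha_j\le1.
\]
For $i\ne l$ we have $\E|u_iu_l|=4$. Therefore, by \eqref{ebeta}--\eqref{eprobe},
\[
\E E_4^2\le\sum_{i\in\mathcal B}\frac1v+8\sum_j\alpha_j|A_j|^2
\le\sum_{i\in\mathcal B}\frac1v+4\sum_{j\notin\mathcal B}|\Lambda_j|\precsim n^2\epsilon^2.
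\]

\noindent
\textbf{The term $E_5$.} Lemma \ref{lback}, \eqref{ebeta}, and \eqref{ekey} give $\E E_5^2\precsim n^2(\epsilon_3^2+\epsilon^2)$.

Combining the five bounds proves the theorem. \qed

\subsection{Theorem \ref{tlow}}

Below, $\delta>0$ is a sufficiently small constant depending only on $\gamma$. We use the inequality $\psi(y/c)\le c^\gamma\psi(y)$, valid for $c\ge1$.

\subsubsection{The Term $\epsilon_1$}

Assume $h>0$, let $t_i=t_i(\epsilon_1)$, and take the corresponding cells from Lemma \ref{lcells}. For $y\ge1$ let $B_C(y)=\bigcup_{j\in C}\N(j,\lambda_Cy)$. For every $i\in C$,
\[
\N(i,t_iy)\subseteq B_C(y)\subseteq\N(i,5\lambda_Cy).
\]
For each set $B$, choose a $\{0,1\}$-valued function $\phi_B$ of $z_B$ whose mean under i.i.d.\ Bernoulli$(p_1)$ coordinates exceeds its mean under i.i.d.\ Bernoulli$(p_0)$ coordinates by $\tau(|B|)$.

We use a set $U$ of senders and a set $U'$ of receivers. For the overall effect, $U=U'=\N$. For the other effects, $U'=\N\setminus U$, with $U$ chosen below. Define
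\[
g_i(z)=\delta\lambda_C^{-\gamma}\,\E_R\,\phi_{U\cap B_C(R)}(z)\quad\text{for }i\in C\cap U',\qquad g_i=0\quad\text{for }i\notin U'.
\]
If $z$ and $z'$ agree on $\N(i,y)$, then
\[
|g_i(z)-g_i(z')|\le\delta\lambda_C^{-\gamma}\,\Prob(5\lambda_CR>y)\le\delta5^\gamma\psi(y).
\]
Take the sets $C\cap U'$ and $\N\setminus U'$ as groups. The sum of squares in Lemma \ref{ltest} is at most $\delta^2\sum_C\lambda_C^{-2\gamma}$, so that lemma applies for small $\delta$.

Except for the overall effect, $g_i$ does not depend on $z_i$. Hence, in every case,
\[
\theta(g)\ge\frac{\delta2^{-\gamma}}n\sum_{i\in U'}t_i^{-\gamma}\,\E_R\,\tau\big(|U\cap\N(i,t_iR)|\big).
\]
For the overall effect, the right side equals $\delta2^{-\gamma}\epsilon_1$.

For the other effects, average over a uniformly random subset $U$. Given $i\notin U$ and $B\ni i$, the count $|U\cap B|$ has the same law as $|B|-1-|U\cap B|$. By subadditivity of $\tau$, the average of $\ind\{i\notin U\}\tau(|U\cap B|)$ is at least $\tau(|B|-1)/4$. Thus some $U$ gives $\theta(g)\ge\delta2^{-\gamma}\epsilon_1/4$. In every case, $\M\succsim\epsilon_1$.

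\subsubsection{The Term $\epsilon_2$}

From now on we consider the total effect, which includes the direct effect. Exchanging the labels of treatment and control preserves $\Y$ and $v$. It turns the total effect at $(p_1,p_0)$ into the negative of the total effect at $(1-p_0,1-p_1)$. We may therefore assume $p\le1/2$, so that $p_1,p_0\le2p\le4v$.

Let $s_i=s_i(\epsilon_2)$ and take the corresponding cells from Lemma \ref{lcells}. For $i\in C$, put
\[
g_i(z)=\delta\lambda_C^{-\gamma}z_i\,\ind\Big\{\sum_{j\in C}z_j\le1+8v|C|\Big\}.
\]
This function depends only on treatments in $\N(i,4\lambda_C)$, so Assumption \ref{aint} holds if $\delta\le4^{-\gamma}$. Under any assignment, at most $1+8v|C|$ of the values $g_i(z)$ in cell $C$ are nonzero. Therefore
\[
\sum_ig_i(z)^2\le\delta^2\Big(\sum_C\lambda_C^{-2\gamma}+8v\sum_is_i^{-2\gamma}\Big)\precsim\delta^2.
\]
The last step uses $vs_i^{-\gamma}\le1/(n\epsilon_2)$ from Lemma \ref{lradii}(b), together with \eqref{efix}.

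Under $Q_{0i}$, $g_i$ vanishes. Under $Q_{1i}$, Markov's inequality shows that the indicator equals one with probability at least $1/2$. Hence $\theta(g)\ge\delta2^{-\gamma-1}\epsilon_2$. Lemma \ref{ltest}, with singletons as groups, gives $\M\succsim\epsilon_2$.

\subsubsection{The Term $\epsilon_3$}

Keep $p\le1/2$ and $s_i=s_i(\epsilon_2)$. Let $M=\lfloor1/(2p)\rfloor\le1/v$, with $M=\infty$ if $p=0$. Fix a maximizing distribution $\mu$ in the definition of $\epsilon_3$. Write $\epsilon_3=\epsilon_3'+\epsilon_3''$, where $\epsilon_3'$ collects the contributions from $n_i(2R)<M$ and $\epsilon_3''$ collects the rest.

\medskip\noindent
\textbf{Step 1.} We show that $\epsilon_3'\precsim\epsilon_2$. The events $R>s_i/6$ contribute at most $6^\gamma\epsilon_2$. For the other values of $R$ that enter $\epsilon_3'$, the ball $\N(i,R)$ lies in
\[
B_i=\{j:\rho(i,j)\le s_i/6\ \text{ and }\ n_i(2\rho(i,j))<M\}.
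\]
Fix $j$ such that $I_j=\{i:j\in B_i\}$ is nonempty, and let $l$ be a member of $I_j$ farthest from $j$. Then $I_j\subseteq\N(l,2\rho(l,j))$, so
\[
|I_j|\le\min\{n_l(s_l-),1/v\}\le n\epsilon_2s_l^{-\gamma}.
\]
Moreover, $s_i\le2s_l$ for $i\in I_j$. Thus $\sum_{i\in I_j}s_i^\gamma\le2^\gamma n\epsilon_2$. The Cauchy--Schwarz inequality completes the step:
\[
\sum_i\sqrt{\mu(B_i)}\le\Big(\sum_is_i^{-\gamma}\Big)^{1/2}\Big(\sum_j\mu_j\sum_{i\in I_j}s_i^\gamma\Big)^{1/2}\le2^{\gamma/2}n\epsilon_2 .
\]

\noindent
\textbf{Step 2.} It remains to show that $\M\succsim\epsilon_3''$, for which we may assume $M\le n$. For each $j$, fix a set of $M$ units nearest to $j$. Let $\chi_j(z)$ indicate that at least one of them is treated. We claim that, for all $i$ and $j$,
\begin{equation}\label{ebit}
\text{$\chi_j$ takes each value with probability at least $1/10$ under }\bar Q_i=(Q_{1i}+Q_{0i})/2.
\end{equation}
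Note that $1/4\le Mp\le1/2$ and $p_0\le1/M$. If the set contains $i$, then $\chi_j=1$ has probability at least $1/2$, and $\chi_j=0$ has probability $\frac12(1-p_0)^{M-1}\ge1/(2e)$. Otherwise, the probability of $\chi_j=1$ is at most $Mp\le1/2$ and at least $\frac12(1-(1-p)^M)\ge\frac12(1-e^{-1/4})>1/10$. This proves \eqref{ebit}.

Let $\zeta_{j0},\zeta_{j1}$, $j\in\N$, be independent standard normal variables. Put $\Sigma_B(z)=\sum_{j\in B}\sqrt{\mu_j}\,\zeta_{j,\chi_j(z)}$. With $\sgn0=0$, define random potential outcomes by
\[
Y_i(z)=\tfrac12\,4^{-\gamma}(2z_i-1)f_i(z),\qquad
f_i(z)=\E_R\big[\ind\{n_i(2R)\ge M\}\sgn\Sigma_{\N(i,R)}(z)\big].
\]
If $n_i(2R)\ge M$ and $j\in\N(i,R)$, the units defining $\chi_j$ lie in $\N(j,3R)\subseteq\N(i,4R)$. Changing treatments outside $\N(i,y)$ therefore changes $Y_i$ by at most $4^{-\gamma}\Prob(4R>y)\le\psi(y)$. Thus $Y\in\Y$ for every realization, and
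\[
\theta=\frac{4^{-\gamma}}n\sum_i\bar Q_if_i.
\]

\noindent
\textbf{Step 3.} Take any design and any estimator with finite worst-case error. Condition on all variables drawn by the design, and let $D=z$. The observed outcomes depend only on the variables $\zeta_{j,\chi_j(z)}$. They are therefore independent of the standard normal variable $\Xi=\sum_j\sqrt{\mu_j}\,\zeta_{j,1-\chi_j(z)}$. Averaging over the potential outcomes,
\[
\E|\theta-\hat\theta|\ge\E[(\theta-\hat\theta)\sgn\Xi]=\E[\theta\sgn\Xi].
\]
If $\mu(B)>0$, the correlation of $\Sigma_B(z')$ with $\Xi$ is
\[
c=\mu\big(\{j\in B:\chi_j(z')\ne\chi_j(z)\}\big)\big/\sqrt{\mu(B)}\ \ge0.
\]
By Sheppard's formula, the signs of two centered, jointly normal variables with correlation $c$ have expected product $(2/\pi)\arcsin c$, which is at least $2c/\pi$. By \eqref{ebit}, the average of $c$ over $z'$ drawn from $\bar Q_i$ is at least $\sqrt{\mu(B)}/10$. Hence
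\[
\E[\theta\sgn\Xi]\ge\frac{4^{-\gamma}}{5\pi}\,\epsilon_3''.
\]
This holds for every $z$, so $\M\succsim\epsilon_3''$. Together with Step 1 and $\M\succsim\epsilon_2$, it gives $\M\succsim\epsilon_3$. Theorem \ref{tup} supplies the matching upper bounds. \qed

\subsection{Theorem \ref{treg}}

Constants here may depend on $(C_0,d,\gamma)$. For $r\ge1$, \eqref{ereg} gives $n_i(r)\sim\min\{\xi r^d,n\}$. Let $r_*=V^{1/(2\gamma+d)}$, so that $r_*^\gamma=k_*^{1/2}$ and $\xi r_*^d=m_*$. For large $V$ we have $n_i(r_*)\ge2$.

The function $\varphi$ is nondecreasing, and $\varphi(cx)\le c\varphi(x)$ for $c\ge1$. By Lemma \ref{ltv}, $K_i(r_*)\sim\E_R\varphi(\min\{m_*R^d,n\})$ for all $i$. Lemma \ref{lradii}(c) with $r=r_*$ gives the formula for $\epsilon_1$. If $\gamma>d$, then $\E_RR^d<\infty$, so this expectation has the order of $\varphi(m_*)$.

Next take $r=(k_*+nv)^{1/(2\gamma)}\ge r_*$. If $nv\le k_*$, then $n_i(r)\sim m_*\le1/v$. Otherwise $n_i(r)\succsim m_*>1/v$. In both cases $\min\{n_i(r),1/v\}\sim n/(k_*+nv)$. Lemma \ref{lradii}(c) gives the formula for $\epsilon_2$.

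Finally, on any metric space and for any $\mu$, Jensen's inequality gives
\begin{equation}\label{ejensen}
\frac1n\sum_i\sqrt{\mu(\N(i,y))}\le\Big(\frac1n\sum_j\mu_jn_j(y)\Big)^{1/2}.
\end{equation}
Under \eqref{ereg} and for $y\ge1$, the right side has order $\min\{1,y^d/V\}^{1/2}$. The left side has the same order when $\mu$ is uniform. Therefore
\[
\epsilon_3\sim V^{-1/2}\int_1^{V^{1/d}}y^{d/2-\gamma-1}dy+V^{-\gamma/d},
\]
which gives the three cases. The minimax rates follow from Theorem \ref{tlow}. \qed

\subsection{Theorem \ref{tnet}}

Let $r=\log n/(2\log C_0)$ and $r'=C_0\log n$. Then $n_i(r)\le C_0\sqrt n$ and $n_i(r')=n$. Lemma \ref{lradii}(c) at $r$ gives $\epsilon_1\precsim\kappa(n)(\log n)^{-\gamma}$ and $\epsilon_2\precsim(\log n)^{-\gamma}$. At $r'$ it gives $\epsilon_1\succsim\kappa(n)(\log n)^{-\gamma}$. By \eqref{ejensen},
\[
\psi(r')\le\epsilon_3\le\psi(r)+C_0^{1/2}n^{-1/4}.
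\]
Since $\kappa(n)\sim\varphi(n)$, Theorem \ref{tlow} completes the proof. \qed

\subsection{Lemma \ref{ltv}}

Monotonicity and subadditivity are general properties of total variation for product measures. An optimal test between the parameters $p_a$ and $p$ thresholds the number of successes. Its rejection probability is monotone in the parameter, so it separates $p_a$ from $p_{1-a}$ at least as well. This proves the last claim.

For the remaining claim, assume $h>0$ and $m\ge1$. Subadditivity gives $\tau(m)\le mh$. The squared Hellinger distance for one draw is at most $h^2/(2p)+h^2/(2(1-p))=h^2/(2v)$, so $\tau(m)\le h\sqrt{m/v}$. Hence $\tau(m)\precsim\varphi(m)$.

For the lower bound, put
\[
\omega=\min\{(1+4mv)^{-1/2},(mh)^{-1}\},\qquad c(q)=1-q+qe^{\mathrm i\omega}.
\]
For $q$ between $p_0$ and $p_1$ we have $q(1-q)\le2v$. Hence $1\ge|c(q)|^2\ge1-2v\omega^2\ge1-1/(2m)$, and $|c(q)|^{2m}\ge1/2$. The derivative of $\arg c(q)$ is $\sin\omega/|c(q)|^2$, which lies in $[\omega/2,2\omega]$. The arguments of the characteristic functions $c(p_1)^m$ and $c(p_0)^m$ thus differ by an angle in $[mh\omega/2,2mh\omega]\subseteq[0,2]$. Therefore
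\[
2\tau(m)\ge|c(p_1)^m-c(p_0)^m|\succsim mh\omega\succsim\varphi(m).
\]
\qed

\subsection{Lemma \ref{lradii}}

The functions $r^\gamma K_i(r)n_i(r)$ and $r^\gamma\min\{n_i(r),1/v\}$ are right-continuous and increase strictly from zero to infinity. Their generalized inverses $t_i(\epsilon)$ and $s_i(\epsilon)$ are therefore well defined, continuous, and nondecreasing. The right sides of \eqref{efix} are positive, continuous, and nonincreasing in $\epsilon$. This gives existence and uniqueness.

Part (b) follows by evaluating these functions at the radii and taking left limits there, since $K_i$ is continuous.

For (a), note that $\N(j,ry)\subseteq\N(i,(r+\rho(i,j))y)$ for all $y\ge1$. This gives the inequality for $K_i$ and the corresponding one for $n_i$. Hence $t_i\le t_j+\rho(i,j)$ and $s_i\le s_j+\rho(i,j)$.

For (c), let $\epsilon$ be the largest of the listed numbers. Then $t_i(\epsilon)\ge r$ for all $i$, so $n^{-1}\sum_ib_i(t_i(\epsilon))\le\epsilon$. Thus $\epsilon_1\le\epsilon$. For the smallest number, all these inequalities reverse. The argument for $\epsilon_2$ is the same. \qed

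\subsection{Lemma \ref{lcells}}

Write $\epsilon$ for $\epsilon_1$ or $\epsilon_2$. In the second case, read $K_i\equiv1$ and $b_i(r)=r^{-\gamma}$ throughout this proof. In both cases $\sum_ib_i(y_i)=n\epsilon$, and Lemma \ref{lradii}(b) gives $n\epsilon y_i^{-2\gamma}\le b_i(y_i)n_i(y_i)$.

Scan the units in increasing order of $y_i$. Retain $x$ if $\N(x,y_x)$ is disjoint from the balls of all units retained so far. For $i\in\N(x,y_x)$, Lemma \ref{lradii}(a) gives $y_i\le2y_x$ and
\[
b_i(y_i)\ge b_i(2y_x)\ge2^{-\gamma}b_x(y_x).
\]
Summing over the disjoint retained balls,
\[
n\epsilon\sum_xy_x^{-2\gamma}\le\sum_xb_x(y_x)n_x(y_x)\le2^\gamma n\epsilon .
\]
In particular, $y_x\ge2^{-1/2}$ for every retained $x$.

Assign each unit $i$ to a retained $x$ with $y_x\le y_i$ and $\rho(i,x)\le2y_i$. Such an $x$ exists by construction. For $\ell\ge0$, the units assigned to $x$ with $2^\ell y_x\le y_i<2^{\ell+1}y_x$ form a cell, with $\lambda_C=2^{\ell+1}y_x\ge1$. Its diameter is at most $4\lambda_C$. Summing the geometric series in $\ell$ gives $\sum_C\lambda_C^{-2\gamma}\le2^\gamma/(4^\gamma-1)$. \qed

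\subsection{Lemma \ref{ltest}}

Give each group $\ell$ an independent baseline $\zeta_\ell$ with density $f(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. Consider two priors, under which a unit $i$ in group $\ell$ has $Y_i(z)=\zeta_\ell$ and $Y_i(z)=\zeta_\ell+g_i(z)$, respectively. Since $|g_i|\le1/2$, both priors are supported on $\Y$. The estimand equals $0$ under the first and $\theta(g)$ under the second.

The function $\sqrt f$ is absolutely continuous on the real line, and its derivative has squared $L^2$ norm $\pi^2$. The squared Hellinger distance between $f$ and its shift by $x$ is therefore at most $\pi^2x^2$. Given the variables drawn by the design, the two laws of the outcomes thus have total variation distance at most $\pi(\sum_\ell g_{(\ell)}(D)^2)^{1/2}\le1/2$. The same bound holds unconditionally. The average errors under the two priors consequently sum to at least $|\theta(g)|/2$. \qed

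\subsection{Lemma \ref{lback}}

Let $\partial_jf(z)=f(1,z_{-j})-f(0,z_{-j})$ and $\bar Y_i(z)=(1-p)Y_i(1,z_{-i})+pY_i(0,z_{-i})$. Checking the two values of $X_i$ shows that
\[
u_iY_i(X)=\partial_iY_i(X)+u_i\bar Y_i(X).
\]

\noindent
\textbf{Step 1.} Let $F=\sum_{i\in I}\partial_iY_i(X)$, and suppose its standard deviation $\sigma$ is positive. Expand $g=(F-\E F)/\sigma$ in the orthonormal basis $\prod_{j\in A}\sqrt v\,u_j$, $A\subseteq\N$, with coefficients $\hat g_A$. Order the units, and let $\mu_j$ be the sum of $\hat g_A^2$ over the sets $A$ whose last element is $j$. Then $\mu$ is a probability distribution, and
\[
\E\big[\E[g\mid X_B]^2\big]=\sum_{\varnothing\ne A\subseteq B}\hat g_A^2\le\mu(B)\qquad\text{for every }B.
\]
Telescoping over the radii $2^\ell$ gives $\partial_iY_i=\sum_{\ell\ge0}f_{i\ell}$, where $f_{i\ell}$ depends only on treatments in $\N(i,2^\ell)$ and $|f_{i\ell}|\precsim2^{-\ell\gamma}$. By \eqref{edyad},
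\[
\sigma=\E[gF]=\sum_{i\in I}\sum_\ell\E[gf_{i\ell}]
\precsim\sum_i\sum_\ell2^{-\ell\gamma}\sqrt{\mu(\N(i,2^\ell))}\precsim n\epsilon_3 .
\]

\noindent
\textbf{Step 2.} For every $f$ we have $\E[u_jf(X)]=\E[\partial_jf(X)]$. Since $\bar Y_i$ does not depend on $z_i$, it follows for $i\ne j$ that
\[
\E[u_i\bar Y_i\,u_j\bar Y_j]=\E[\partial_j\bar Y_i\,\partial_i\bar Y_j]\le\psi(\rho(i,j))^2.
\]
Thus $\E(\sum_{i\in I}u_i\bar Y_i)^2\le|I|/v+\Psi$, where $\Psi=\sum_{i,j}\psi(\rho(i,j))^2$.

To bound $\Psi$, take $\mu_j=\Psi^{-1}\sum_l\psi(\rho(j,l))^2$. Any two units of $\N(i,R)$ are within distance $2R$, so
\[
\sqrt{\mu(\N(i,R))}\ge(2R)^{-\gamma}n_i(R)/\sqrt\Psi.
\]
Because $R^{-\gamma}$ is uniform on $(0,1)$, we have $\E_R[R^{-\gamma}n_i(R)]=\frac12\sum_j\psi(\rho(i,j))^2$. Summing over $i$ gives $n\epsilon_3\ge2^{-\gamma-1}\sqrt\Psi$. Together with Step 1, this proves the lemma. \qed

\end{document}
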